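# A Short Proof of the Combined Preconditioning Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined preconditioner of Hu, Wu, Wu, Xu, Zhang, Zhang, and Zikatanov places a symmetric positive definite (SPD) preconditioner between a smoothing step and its adjoint. For SPD systems, we derive its theory from one chain of inequalities for a single eigenvalue. For a non-expansive smoother, the chain gives positive definiteness. For a norm-convergent smoother, under the scaling assumed by those authors, it gives their condition number bound and the strict improvement over the original preconditioner. Their further comparison with the symmetrized smoother is false as stated, as a $2\times2$ example shows. We prove it under their hypotheses when, in addition, the contraction constant is the smallest possible and the smoother's error operator is singular.

## 1. Introduction

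Pressure equations in reservoir simulation lead to large SPD systems, which are commonly solved by the preconditioned conjugate gradient method. Incomplete factorization and algebraic multigrid (AMG) are the usual preconditioners, and either can be slow in strongly heterogeneous media. Hu et al. [2] proposed applying an iterative method $S$, then an SPD preconditioner $B$, and then $S^T$. They proved that the resulting operator $B_{\rm co}$ is SPD if $S$ is non-expansive [2, Theorem 2.1], a result whose preliminary version they credit to J. Xu. For norm-convergent $S$ and suitably scaled $B$, they compared $B_{\rm co}$ with each of its components [2, Theorem 2.2]. All our references to [2] are to the arXiv version.

Products of this form are familiar in multigrid and domain decomposition. Holst and Vandewalle [1, Lemma 3.1] proved positive definiteness for a norm-convergent smoother and a semidefinite inner operator. For two-grid methods with an inexact coarse solver, eigenvalue bounds were given by Notay [3] and sharpened by Xu and Zhang [5].

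In this note, we obtain the results of [2] from one observation: if an interval contains $1$ and the spectrum of $BA$, then the spectrum of $B_{\rm co}A$ lies in that interval shrunk toward $1$ by the factor $\|I-SA\|_A^2$. The only result we use is the Rayleigh quotient characterization of extreme eigenvalues.

The ingredients are not new. Our starting identity opens the positivity proofs in [1] and [2], and the estimate we apply to it is the elementary extreme-eigenvalue case of Ostrowski's argument for congruent matrices [4]. Enlarging a spectral interval to contain $1$ also occurs in the bounds of [3]. Our contribution is the shorter, unified proof and the correction of the last assertion of [2, Theorem 2.2].

Section 2 contains the proofs, the correction, and a comparison with earlier arguments. Section 3 treats multigrid with Gauss–Seidel relaxation, and Section 4 concludes.

## 2. The combined preconditioner and its spectrum

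Let $A$ be an SPD operator on a real finite-dimensional space $V\ne\{0\}$ with inner product $(\cdot,\cdot)$. Write $(u,v)_A=(Au,v)$, with norm $\|\cdot\|_A$. Adjoints with respect to $(\cdot,\cdot)$ and $(\cdot,\cdot)_A$ are marked by $T$ and $*$, respectively.

We recall some standard facts. Every operator $C$ satisfies $(CA)^*=C^TA$, so $C$ is symmetric exactly when $CA$ is $A$-self-adjoint. In that case the eigenvalues of $CA$ are real, and the extreme ones are the minimum and maximum of
$$
(CAv,v)_A=(CAv,Av)\qquad\text{over }\|v\|_A=1 .
$$
Hence a symmetric $C$ is SPD exactly when these eigenvalues are positive, and we then put $\kappa(CA)=\lambda_{\max}(CA)/\lambda_{\min}(CA)$.

One step of the combined method for $Au=f$ performs the update $u\leftarrow u+C(f-Au)$ with $C=S$, $B$, and $S^T$ in turn. Put $E=I-SA$, so that $E^*=I-S^TA$. The combined preconditioner is defined by the error operator of this step:
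$$
I-B_{\rm co}A=E^*(I-BA)E. \tag{2.1}
$$
We measure the smoother by a number $\rho\ge0$ such that
$$
\|Ev\|_A^2\le\rho\,\|v\|_A^2\qquad\text{for all }v\in V. \tag{2.2}
$$
As in [2], $S$ is *non-expansive* if (2.2) holds with $\rho=1$, and *norm-convergent* if it holds with some $\rho<1$.

**Lemma 2.1.** *Assume (2.2). Let $B$ be symmetric, and let the eigenvalues of $BA$ lie in $[a,b]$, where $a\le1\le b$. Then $B_{\rm co}$ is symmetric, and the eigenvalues of $B_{\rm co}A$ lie in*
$$
[\,1-\rho+\rho a,\ \ 1-\rho+\rho b\,].
$$

*Proof.* The right side of (2.1) is $A$-self-adjoint, so $B_{\rm co}$ is symmetric. Let $B_{\rm co}Av=\lambda v$ with $\|v\|_A=1$, and put $w=Ev$. By (2.1), $\lambda-1=((BA-I)w,w)_A$. Since $\|w\|_A^2\le\rho$ and $a-1\le0\le b-1$,
$$
\rho(a-1)\ \le\ (a-1)\|w\|_A^2\ \le\ \lambda-1\ \le\ (b-1)\|w\|_A^2\ \le\ \rho(b-1).\qquad\square
$$

The case $\rho=1$ gives [2, Theorem 2.1].

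**Theorem 2.2.** *If $S$ is non-expansive and $B$ is SPD, then $B_{\rm co}$ is SPD.*

*Proof.* Choose $[a,b]\subset(0,\infty)$ containing $1$ and the eigenvalues of $BA$. By Lemma 2.1 with $\rho=1$, $B_{\rm co}$ is symmetric and the eigenvalues of $B_{\rm co}A$ also lie in $[a,b]$. $\square$

*Remark 2.1.* Taking $a=0$ and $\rho<1$ instead gives $\lambda\ge1-\rho>0$. This is the criterion of [1, Lemma 3.1]: $B_{\rm co}$ is SPD if $S$ is norm-convergent and $B$ is symmetric positive semidefinite.

### 2.1. Condition number of $B_{\rm co}A$

Let $B$ be SPD, and put $m_0=\lambda_{\min}(BA)$ and $m_1=\lambda_{\max}(BA)$. The comparison in [2] is made under the scaling assumption
$$
0<m_0\le1<m_1. \tag{2.3}
$$
It also involves the symmetrized smoother $\widetilde S$, defined by $I-\widetilde SA=E^*E$. This operator is symmetric, and
$$
(\widetilde SAv,v)_A=1-\|Ev\|_A^2\qquad\text{for }\|v\|_A=1. \tag{2.4}
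$$

**Theorem 2.3.** *Let $B$ be SPD and satisfy (2.3), and let (2.2) hold with $\rho<1$.*

(i) *We have*
$$
\kappa(B_{\rm co}A)\ \le\ \frac{1-\rho+\rho m_1}{1-\rho+\rho m_0}\ <\ \kappa(BA). \tag{2.5}
$$

(ii) *If $\rho\ge1-m_0/(m_1-1)$, then $\kappa(B_{\rm co}A)\le1/(1-\rho)$.*

(iii) *If, in addition to the hypothesis of (ii), $\rho=\|E\|_A^2$ and $E$ is singular, then*
$$
\kappa(B_{\rm co}A)\le\kappa(\widetilde SA). \tag{2.6}
$$

*Proof.* (i) Lemma 2.1 with $[a,b]=[m_0,m_1]$ gives the first inequality. By (2.3) and $\rho<1$, the numerator is less than $m_1$ and the denominator is at least $m_0$, which gives the second.

(ii) The hypothesis says that $(1-\rho)(m_1-1)\le m_0$. Hence
$$
(1-\rho)(1-\rho+\rho m_1)=1-\rho+\rho(1-\rho)(m_1-1)\le1-\rho+\rho m_0, \tag{2.7}
$$
so the fraction in (2.5) is at most $1/(1-\rho)$.

(iii) The quantity (2.4) now has maximum $1$ and minimum $1-\rho$. Thus $\kappa(\widetilde SA)=1/(1-\rho)$, and (ii) applies. $\square$

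*Remark 2.2.* Since $(1-m)(1-\rho)+m=1-\rho+\rho m$, part (i) is precisely the first two assertions of [2, Theorem 2.2], with the same hypotheses and constants. The third assertion there is (2.6) under the hypothesis of (ii) alone. Its proof establishes (ii) and then uses the equality $\kappa(\widetilde SA)=1/(1-\rho)$ in [2, (2.17)], although the preceding estimates give only "$\le$". The next subsection shows that the assertion itself needs a further hypothesis.

### 2.2. Comparison with $\widetilde S$

Take the Jacobi method for both components on $V=\mathbb R^2$:
$$
A=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad S=B=I.
$$
Here $m_0=1/2$ and $m_1=3/2$. The operator $E=I-A$ is $A$-self-adjoint with eigenvalues $\pm1/2$, so (2.2) holds with
$$
\rho=\|E\|_A^2=\tfrac14\ \ge\ 0=1-\frac{m_0}{m_1-1}.
$$
All hypotheses of [2, Theorem 2.2] are therefore satisfied. However, $\widetilde SA=I-E^2=\frac34I$, while $B_{\rm co}A=I-E^3$ has eigenvalues $7/8$ and $9/8$. Thus
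$$
\kappa(B_{\rm co}A)=\tfrac97>1=\kappa(\widetilde SA).
$$

To determine when (2.6) can be guaranteed, let $\rho_0$ and $\rho_1$ be the minimum and maximum of $\|Ev\|_A^2$ over $\|v\|_A=1$. For norm-convergent $S$, (2.4) gives
$$
\kappa(\widetilde SA)=\frac{1-\rho_0}{1-\rho_1}. \tag{2.8}
$$
Since $0\le\rho_0\le\rho_1\le\rho<1$, this equals $1/(1-\rho)$ if and only if $\rho_0=0$ and $\rho_1=\rho$. The two conditions added in Theorem 2.3(iii) are thus equivalent to the equality used in [2]. Without them, the best possible statement in terms of $\rho_0,\rho_1,m_0,m_1$ is the following.

**Proposition 2.4.** *Fix $0\le\rho_0\le\rho_1<1$ and $0<m_0\le1<m_1$. Inequality (2.6) holds for all $V,A,S,B$ with these four values, where $A$ and $B$ are SPD, if and only if*
$$
\frac{1-\rho_1+\rho_1m_1}{1-\rho_1+\rho_1m_0}\le\frac{1-\rho_0}{1-\rho_1}. \tag{2.9}
$$

*Proof.* Sufficiency follows from (2.8) and from (2.5) with $\rho=\rho_1$. For necessity, take $V=\mathbb R^3$ and
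$$
A=I,\qquad S=I-\operatorname{diag}(\sqrt{\rho_1},\sqrt{\rho_1},\sqrt{\rho_0}),\qquad B=\operatorname{diag}(m_0,m_1,1).
$$
These operators have the prescribed values, and (2.1) gives
$$
B_{\rm co}A=\operatorname{diag}(1-\rho_1+\rho_1m_0,\ 1-\rho_1+\rho_1m_1,\ 1).
$$
The last entry lies between the first two, so for this example (2.6) reads (2.9). $\square$

*Remark 2.3.* The same example attains the first bound in (2.5). Also, when $\rho_0=0<\rho_1$, the identity in (2.7) shows that (2.9) is equivalent to $\rho_1\ge1-m_0/(m_1-1)$. In that case the threshold found in [2] is the exact one.

### 2.3. Other proofs

The earlier arguments are also elementary, so we specify which steps have been removed.

In [2] the two theorems are proved separately. The positivity proof distinguishes the cases $Ev=0$ and $Ev\ne0$. The condition number proof starts from the expansion
$$
B_{\rm co}=\widetilde S+(I-S^TA)B(I-AS).
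$$
It establishes spectral equivalences of $\widetilde S$ and of $B$ with $A^{-1}$. It then bounds the second summand from above and below, rewrites each bound in terms of $\widetilde S$, and substitutes the equivalence for $\widetilde S$.

By estimating $\lambda-1$ rather than $\lambda$, Lemma 2.1 leaves the product (2.1) unexpanded. The case distinction, the expansion, the passage to $A^{-1}$, and the intermediate bounds all disappear. The operator $\widetilde S$ is needed only for the assertion that mentions it.

The proof of [1, Lemma 3.1] is short, but it gives only symmetry and positivity. It also relies on a strict contraction, so it does not cover Theorem 2.2. The estimates (3.16) and (3.18) of [5] formally reduce to the interval in Lemma 2.1 when the coarse space is the whole space. They belong to a more detailed two-grid analysis, which assumes a norm-convergent smoother and uses matrix square roots and Weyl's inequalities.

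## 3. A simple example: AMG with Gauss–Seidel relaxation

In the experiments of [2], $S$ is an AMG V-cycle with Gauss–Seidel relaxation. For such methods the singularity condition in Theorem 2.3(iii) holds automatically.

**Corollary 3.1.** *Let $A$ and $B$ be SPD matrices satisfying (2.3). Let $S$ be a norm-convergent method consisting of a forward Gauss–Seidel sweep followed by any further updates of the form $u\leftarrow u+C(f-Au)$. If $\|I-SA\|_A^2\ge1-m_0/(m_1-1)$, then*
$$
\kappa(B_{\rm co}A)<\kappa(BA)\qquad\text{and}\qquad\kappa(B_{\rm co}A)\le\kappa(\widetilde SA).
$$

*Proof.* Let $M$ be the lower triangular part of $A$, including the diagonal. Then $E=Z(I-M^{-1}A)$, where $Z$ is the error operator of the further updates. The matrices $M$ and $A$ have the same first column, so the first coordinate vector satisfies $M^{-1}Ae_1=e_1$. Hence $Ee_1=0$, and Theorem 2.3 applies with $\rho=\|E\|_A^2$. $\square$

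## 4. Concluding remarks

The positive definiteness theorem of [2], its condition number bound, and the strict improvement over $B$ all follow from Lemma 2.1 under their original hypotheses. The comparison with $\widetilde S$ is the one statement that had to be narrowed, because it fails in its original generality. Provided $\rho$ is read as $\|I-SA\|_A^2$, it remains valid for the Gauss–Seidel-based multigrid cycles to which it was applied.
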